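# SHORT PROOFS FOR A QUADRATIC MATRIX EQUATION: COUNTING SOLVENTS AND LOCAL CONVERGENCE OF EXACT LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We simplify the proofs of two results of Higham and Kim on the equation $AX^2+BX+C=0$ in $n\times n$ matrices. The first is that $p\ge n$ distinct eigenvalues of $\lambda^2A+\lambda B+C$, with eigenvectors satisfying the Haar condition, yield $\binom pn$ solutions, and yield all solutions when $p=2n$ and the polynomial is regular. We prove completeness by counting the zeros of one scalar polynomial. The second is that Newton's method with exact line searches converges quadratically near a solution at which the Fréchet derivative is nonsingular. We prove this by one chain of inequalities, using neither the convergence of Newton's method nor the convergence of the step lengths.

**Key words.** quadratic matrix equation, solvent, Haar condition, Newton's method, exact line search, quadratic convergence

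**AMS subject classifications.** 15A24, 65F30, 65H10

## 1. Introduction

Quadratic eigenvalue problems are a standard model for damped vibrations, and one way to treat them is to split the matrix polynomial into linear factors. This leads to the equation

$$Q(X)=AX^2+BX+C=0,\qquad A,B,C\in\mathbb C^{n\times n},\tag{1.1}$$

whose solutions are called solvents. If $X$ is a solvent, then multiplying out verifies the classical factorization

$$Q(\lambda):=\lambda^2A+\lambda B+C=G(\lambda)(\lambda I-X),\qquad G(\lambda)=\lambda A+AX+B.\tag{1.2}$$

Higham and Kim [6] studied both the enumeration and the computation of solvents. Their Theorem 2.1, which extends a result of Dennis, Traub, and Weber [3, Cor. 4.1], counts solvents in terms of the eigenpairs of $Q(\lambda)$. The generic count is also noted by Fuchs and Schwarz [4], and Slusky [9] treats nongeneric $2\times2$ equations. For computation, Higham and Kim combined Newton's method with exact line searches, as Benner and Byers [1] had done for Riccati equations. They showed that convergence remains quadratic near a solvent with nonsingular Fréchet derivative [6, sec. 4].

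The enumeration is the only result labeled as a theorem in [6], while the convergence result is the central one for the method of its title. We therefore prove both, at full strength and from first principles. The condition number and backward error derived in [6] are not considered.

Each simplification comes from reversing the earlier argument. In section 2 we start from the given eigenvectors of $Q(\lambda)$ instead of the unknown eigenvectors of a solvent, which removes all discussion of multiplicities and diagonalizability. In section 4 we bound the error before the step length, so that the step length estimate and the local convergence of Newton's method are no longer ingredients of the proof. We end that section with a supplement on the Armijo–Goldstein conditions, which were checked numerically in [6].

## 2. Theory

An eigenpair $(\lambda,v)$ of $Q$ satisfies $Q(\lambda)v=0$ with $v\ne0$. A family of vectors in $\mathbb C^n$ satisfies the Haar condition if any $n$ of its members form a basis.

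We call $Q$ regular if $\det Q(\lambda)\not\equiv0$. Otherwise every complex number is an eigenvalue. Regularity is thus implicit when $Q$ is said in [6] to have $2n$ distinct eigenvalues. We state it explicitly, since the exact count fails for $n=1$ and $A=B=C=0$.

**THEOREM 2.1.** *Let $(\lambda_i,v_i)$, $i=1,\dots,p$, where $n\le p\le2n$, be eigenpairs of $Q$ such that the $\lambda_i$ are distinct and the $v_i$ satisfy the Haar condition. Then the matrices*

$$X_J=W_J\operatorname{diag}(\lambda_i)_{i\in J}\,W_J^{-1},\qquad W_J=[v_i]_{i\in J},\qquad J\subseteq\{1,\dots,p\},\quad |J|=n,\tag{2.1}$$

*are $\binom pn$ different solvents. If $p=2n$ and $Q$ is regular, there are no other solvents.*

*Proof.* The matrix $X_J$ is characterized by $X_Jv_i=\lambda_iv_i$ for $i\in J$. On this basis $Q(X_J)v_i=Q(\lambda_i)v_i=0$, so $X_J$ is a solvent. Its spectrum determines $J$.

Now let $p=2n$, let $Q$ be regular, and let $X$ be any solvent. The polynomial $\det G(\lambda)$ has degree at most $n$, and by (1.2) it is not identically zero. Hence $G(\lambda_i)$ is nonsingular for at least $n$ of the $2n$ indices $i$. Let $J$ consist of $n$ such indices. Canceling $G(\lambda_i)$ in

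$$0=Q(\lambda_i)v_i=G(\lambda_i)(\lambda_iI-X)v_i$$

gives $Xv_i=\lambda_iv_i$ for $i\in J$, that is, $X=X_J$. ∎

The first paragraph is the usual construction, as in [6]. The simplification is in the second. The proof in [6] observes that each eigenpair of $X$ is an eigenpair of $Q$, and leaves the passage from there to (2.1) to the reader. Written out, that passage takes three steps.

1. The characteristic polynomial of $X$ divides $\det Q(\lambda)$, whose zeros are simple, so $X$ has no repeated eigenvalue (compare [9, sec. 2]).
2. A matrix with no repeated eigenvalue has a basis of eigenvectors.
3. The null space of a matrix polynomial at a simple zero of its determinant is one-dimensional, so these eigenvectors are multiples of the prescribed $v_i$.

Our proof needs none of these steps, because it works with the prescribed $v_i$ throughout. It does not even use the fact that a matrix has an eigenvalue. The cancellation has a classical counterpart for polynomials over division rings, where a zero of a product either is a zero of the right factor or produces a zero of the left factor; see Gordon and Motzkin [5] and Lam [7, sec. 16].

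The same proof gives the familiar description of the solvents when the Haar condition fails.

**COROLLARY 2.2.** *If $Q$ is regular and has eigenpairs $(\lambda_i,v_i)$, $i=1,\dots,2n$, with distinct $\lambda_i$, then its solvents are precisely the matrices $X_J$ for which $W_J$ is nonsingular.*

*Proof.* The Haar condition was used only to make $W_J$ nonsingular. For the set $J$ obtained from a solvent $X$ this is automatic, since the columns of $W_J$ are eigenvectors of $X$ for distinct eigenvalues. ∎

As an illustration, take the example discussed in [3] and [6]:

$$Q(\lambda)=\begin{bmatrix}\lambda^2-\lambda&12-6\lambda\\2\lambda-2&\lambda^2-9\lambda+14\end{bmatrix}.$$

The eigenvalues $1,2,3,4$ have eigenvectors $e_1,\ e_2,\ e_1+e_2,\ e_1+e_2$. Five of the six pairs of these vectors are independent, so there are exactly five solvents.

## 3. Newton's method

We write $\|\cdot\|$ for the Frobenius norm and for the norm it induces on linear maps of $\mathbb C^{n\times n}$. Expanding the square gives

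$$Q(X+H)=Q(X)+D_X(H)+AH^2,\qquad D_X(H)=A(XH+HX)+BH,\tag{3.1}$$

so $D_X$ is the Fréchet derivative of $Q$ at $X$. A Newton direction at $X$ is a solution $E$ of $D_X(E)=-Q(X)$. For such an $E$,

$$Q(X+tE)=(1-t)Q(X)+t^2AE^2.\tag{3.2}$$

Let $S$ be a solvent. By (3.1), $Q(Z+H)-Q(Z-H)=2D_Z(H)$. Taking $Z=(X+S)/2$ and $H=(X-S)/2$ yields

$$Q(X)=D_{(X+S)/2}(X-S).\tag{3.3}$$

Suppose that $D_S$ is nonsingular. By continuity there are a closed ball $\mathcal B$ with center $S$ and radius $\rho>0$, and constants $L$ and $M$, such that $\|D_Z\|\le L$ and $\|D_Z^{-1}\|\le M$ for all $Z\in\mathcal B$. Put $\kappa=LM$. If $X\in\mathcal B$ then $(X+S)/2\in\mathcal B$, so (3.3) and the definition of $E$ give

$$\|X-S\|\le M\|Q(X)\|,\qquad \|E\|\le M\|Q(X)\|\le\kappa\|X-S\|\qquad(X\in\mathcal B).\tag{3.4}$$

It is a standard principle that error and residual are comparable near a nonsingular zero [2, sec. 4.1]. For a quadratic map, (3.3) delivers it without any remainder term.

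## 4. Exact line searches

The method of [6] stops if $Q(X)=0$. Otherwise it replaces $X$ by $X+tE$, where $t$ is any minimizer on $[0,2]$ of

$$\phi(\tau)=\|Q(X+\tau E)\|^2.\tag{4.1}$$

**THEOREM 4.1.** *Let $S$ be a solvent with $D_S$ nonsingular. There are $c,\delta>0$ such that whenever $0<\|X-S\|\le\delta$ the step from $X$ is defined and satisfies*

$$\|X+tE-S\|\le c\|X-S\|^2,\qquad |1-t|\le c\|X-S\|.\tag{4.2}$$

*From any starting matrix within $\delta$ of $S$, the iteration reaches $S$ or converges to it quadratically.*

*Proof.* Let $e=\|X-S\|$ satisfy $0<e\le\rho/(1+2\kappa)$. Since $\|tE\|\le2\kappa e$, the matrix $X+tE$ lies in $\mathcal B$. Hence (3.4), the minimality of $t$, and (3.2) give

$$\|X+tE-S\|\le M\|Q(X+tE)\|\le M\|Q(X+E)\|=M\|AE^2\|\le M\|A\|\kappa^2e^2.\tag{4.3}$$

This is the first bound in (4.2). For the second, the same three facts give

$$|1-t|\,\|Q(X)\|=\|Q(X+tE)-t^2AE^2\|\le5\|AE^2\|\le5\|A\|\cdot\kappa e\cdot M\|Q(X)\|,$$

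and $Q(X)\ne0$ by (3.4). Choose $c>0$ large enough for both bounds, and then $\delta\le\rho/(1+2\kappa)$ with $c\delta\le1/2$. Each step at least halves the error, so (4.2) applies throughout the iteration. ∎

The quadratic rate is contained entirely in (4.3). The proof in [6] also compares the residuals at $X+tE$ and $X+E$, but it uses that comparison within a longer argument. It invokes the quadratic convergence theorem for Newton's method, expands the old and new residuals about $S$, deduces that $|1-t|=O(e)$, and finally bounds the distance between $X+tE$ and the Newton iterate. Applying the first inequality of (3.4) at the new point $X+tE$ makes these steps unnecessary. We have proved the step length bound only to recover everything established there.

Our proof uses nothing about $t$ except $0\le t\le2$ and $\|Q(X+tE)\|\le\|Q(X+E)\|$. It therefore covers any inexact search with these two properties, including Newton's method itself. Analyzing damped Newton methods through their residuals is an established technique; see, for example, Polyak and Tremba [8], who treat general nonlinear systems with other step length rules.

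We finish with a supplement that is not needed for either theorem. To apply global results from optimization, Higham and Kim require the Armijo–Goldstein conditions

$$\phi(t)\le\phi(0)+c_1t\phi'(0),\qquad \phi'(t)\ge c_2\phi'(0),\qquad 0<c_1<c_2<1.\tag{4.4}$$

In their experiments these held with $c_1=1/4$ and $c_2=1/2$, and the global minimum of $\phi$ was always found in $(0,2]$. Both observations are true in general.

**PROPOSITION 4.2.** *Let $Q(X)\ne0$, let $E$ be a Newton direction at $X$, and let $t$ minimize $\phi$ on $[0,2]$. Then $t>0$, $t$ minimizes $\phi$ on $\mathbb R$, and*

$$\|Q(X+tE)\|\le(1-t/2)\|Q(X)\|.\tag{4.5}$$

*Moreover, (4.4) holds whenever $c_1\le1/4$.*

*Proof.* Write $R(\tau)=Q(X+\tau E)$. By (3.2), $\phi'(0)=-2\phi(0)<0$, so $t>0$.

If $\tau\notin[0,2]$, then $s=\tau/(\tau-1)$ satisfies $|s-1|=1/|\tau-1|<1$, and (3.2) gives $R(\tau)=(\tau-1)^2R(s)$. Thus $\phi(\tau)\ge\phi(s)\ge\phi(t)$. So $t$ is a global minimizer and $\phi'(t)=0$, which implies the second condition in (4.4).

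The equation $\phi'(t)=0$ says that $R(t)$ and $R'(t)$ are orthogonal in the inner product $\langle U,V\rangle=\operatorname{Re}\operatorname{trace}(U^*V)$. From (3.2),

$$tR'(t)=2R(t)-(2-t)R(0).$$

Taking the inner product with $R(t)$ gives

$$2\|R(t)\|^2=(2-t)\langle R(t),R(0)\rangle\le(2-t)\|R(t)\|\,\|R(0)\|,$$

and (4.5) follows. Finally, for $c_1\le1/4$,

$$\phi(t)\le(1-t/2)^2\phi(0)\le(1-t/2)\phi(0)\le(1-2c_1t)\phi(0)=\phi(0)+c_1t\phi'(0).\qquad∎$$

The constant $1/4$ cannot be increased. For the scalar equation $x^2=0$ the search from any $x\ne0$ gives $t=2$, and the first condition in (4.4) becomes $0\le1-4c_1$.

## 5. Concluding remarks

Completeness of the list of solvents in Theorem 2.1 comes down to the fact that a nonzero polynomial of degree at most $n$ has at most $n$ zeros. Local quadratic convergence in Theorem 4.1 comes down to the fact that, near a solvent with nonsingular derivative, a quadratically small residual forces a quadratically small error.

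Proposition 4.2 makes it unnecessary to test the line search conditions when $c_1\le1/4$. It does not guarantee convergence from an arbitrary starting matrix, since a solvent need not exist and the derivative may become singular along the iteration. The questions raised in [6] about the choice of starting matrix and about solvents with singular derivative are not settled here.
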